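# Sign-invariant encodings make continuous graph neural networks universal on connected latent spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—On large random graphs, a graph neural network converges to a "continuous GNN" (cGNN), which is a non-linear operator on functions of the unobserved latent position. Cordonnier, Keriven, Tremblay and Vaiter proved that cGNNs are universal when the graph operator is injective with simple spectrum and all inputs lie in one orthant of its eigenbasis. They asked whether sign-invariant positional encodings can lift the restriction to an orthant. We first characterize what cGNNs approximate, for arbitrary models and encodings. We then answer the question positively for smooth non-degenerate kernels on a *connected* latent space. Given the absolute values of a fixed finite number of eigenfunctions, cGNNs approximate, on every compact set, every continuous operator that commutes with the symmetries of the model. These are exactly the operators that any algorithm can estimate from the graph. Gaussian and heat kernels are non-degenerate for every latent density, and with closed-walk encodings a single network serves a whole compact family of models. The key is a theorem of Birkhoff type: a fractional isomorphism that preserves the encodings is a mixture of true isomorphisms. Counterexamples show that neither connectedness nor non-degeneracy can be dropped.

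**Index Terms**—graph neural networks, random graphs, neural operators, positional encoding, fractional isomorphism.

## I. INTRODUCTION

When a graph neural network (GNN) is run on larger and larger graphs from a latent position model, its output converges to that of a continuous GNN (cGNN) [1], [2]. A cGNN maps functions on the latent space to functions on the latent space. Cordonnier *et al.* [3] therefore proposed to measure node-level expressivity as one does for neural operators [4], by the continuous operators that can be approximated uniformly on compact sets of inputs.

Unlike a neural operator, a cGNN cannot read coordinates on its domain. It can use the eigenfunctions $\varphi_i$ of the graph operator instead, but these are defined only up to sign. The universality theorem of [3] thus requires $\langle f,\varphi_i\rangle>0$ for every input $f$ and every $i$. This set of inputs is nowhere dense, and it contains no band-limited signal when the spectrum is infinite. The authors suggest the sign-invariant encodings of Lim *et al.* [5] as a remedy, and leave their approximation power open.

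In this paper, we feed such encodings to a cGNN and determine what it can then approximate (Theorem 1). The spectral assumptions of [3] turn out not to be enough for universality, because distinct parts of the latent space can undergo distinct sign changes without the network noticing. Our main finding is that this cannot happen for a smooth non-degenerate kernel on a connected latent space (Theorem 2). There, finitely many encodings $|\varphi_1|,\dots,|\varphi_N|$ make ordinary message passing as expressive as any algorithm, on all compact sets of inputs (Theorem 3). The integer $N$ depends neither on the target nor on the accuracy. The model may have symmetries or a constant degree function. With closed-walk encodings, it may also vary in a compact family (Theorem 4).

In the literature, Keriven *et al.* [6] prove universality for *functions* on several specific models, using node identifiers. Keriven and Vaiter [7] describe the functions computable from given inputs, including sign-invariant encodings; see also [8]. Böker *et al.* [9] and Rauchwerger *et al.* [10] obtain universality up to the equivalence defined by the continuous Weisfeiler-Lehman test, which is the fractional isomorphism of Grebík and Rocha [11]. Theorem 1 is an operator version of these results. The main work is to show that the equivalence reduces to true isomorphism. For finite graphs, this property goes back to Tinhofer [12], and related exactness results under spectral or genericity assumptions are due to Aflalo *et al.* [13] and Dym [14]. A simple spectrum alone does not suffice: Hordan *et al.* [15] show that a broad class of spectral GNNs is incomplete on such graphs.

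In geometry, Sun *et al.* [16] and Wang *et al.* [17] recover a metric with simple spectrum from the eigenvalues and the functions $\varphi_i^2$. In both works, a continuous identification of the points is given in advance, whereas a network provides only a measurable coupling. The squared eigenfunctions locate points for generic metrics [18], but the corresponding local spectral data do not do so for all metrics [19].

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Latent position models and their symmetries

A *model* $(\mathcal X,P,W)$ consists of a compact metric space, a Borel probability measure, and a symmetric measurable kernel $W:\mathcal X^2\to[0,1]$. To draw a graph, sample $X_1,\dots,X_n$ independently from $P$, then join each pair $j<k$ independently with probability $W(X_j,X_k)$. We write $A=(a_{jk})$ for the adjacency matrix, and set
$$S=A/n,\qquad \iota_Xf=(f(X_j))_{j\le n},\qquad \|z\|_n^2=\frac1n\sum_j z_j^2 .$$
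The limit of $S$ is the compact self-adjoint operator
$$\mathcal Sf(x)=\int W(x,y)f(y)\,dP(y)$$
on $\mathcal H=L^2(P)$. Its non-zero eigenvalues $\lambda_1,\lambda_2,\dots$ are listed by non-increasing modulus, positive ones first in case of a tie. The corresponding orthonormal eigenfunctions are $\varphi_1,\varphi_2,\dots$.

An *isomorphism* onto $(\mathcal X',P',W')$ is a measure-preserving map $\gamma$, invertible modulo null sets, such that $W'(\gamma x,\gamma y)=W(x,y)$ almost everywhere. An operator $\mathcal T:\mathcal H\to\mathcal H$ is *equivariant* if
$$\mathcal T(f\circ\gamma)=(\mathcal Tf)\circ\gamma$$
for every $f$ and every automorphism $\gamma$. Composition with an automorphism commutes with $\mathcal S$, so $\varphi_i\circ\gamma=\pm\varphi_i$ whenever $\lambda_i$ is simple.

### B. Continuous networks and positional encodings

*1) Networks:* With $\rho$ the ReLU, a cGNN applies finitely many layers
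$$f^{(l+1)}=\rho\Big(\theta_0^{(l)}f^{(l)}+\theta_1^{(l)}\mathcal Sf^{(l)}+\theta_2^{(l)}\!\int f^{(l)}dP+b^{(l)}\Big) \tag{1}$$
to finitely many input channels, followed by a scalar affine readout. This is the architecture of [3], global pooling included.

Since $v=\rho(v)-\rho(-v)$, the outputs are exactly the *expressions* built from the channels and the constants by linear combinations, $\rho$, $\mathcal S$ and integration. Clipping an expression to $[-R,R]$ gives an expression. By the universality of MLPs [20], a continuous function of finitely many bounded expressions is a uniform limit of expressions.

We write $\Psi(\mathcal S;\cdot)$ for a cGNN. Replacing $\mathcal S$ by $S$ and integrals by averages gives the GNN $\Psi(S;\cdot)$ with the same parameters.

*2) Encodings:* An encoding is an additional input channel. The simplest one of the sign-invariant form $h(\varphi_i)+h(-\varphi_i)$ considered in [3], [5] is
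$$|\varphi_i|=\rho(\varphi_i)+\rho(-\varphi_i).$$
We also use the closed-walk densities, defined for $k\ge3$ by
$$r_k(x)=\int W(x,y_1)W(y_1,y_2)\cdots W(y_{k-1},x)\,dP^{\otimes(k-1)}(y)=\sum_i\lambda_i^k\varphi_i(x)^2. \tag{2}$$
They are the limits of $(A^k)_{jj}/n^{k-1}$, a variant of the random-walk encoding of [21].

### C. Expressivity on compact families of tasks

The latent model is unknown in practice, so we let it vary along with the input.

**Definition 1** (Compact family of tasks). *Let $\Omega$ and $\mathcal Y$ be compact metric spaces, and let $m$ be a finite Borel measure on $\mathcal Y$. A compact family of tasks assigns to each $\omega\in\Omega$ a model $(\mathcal Y,P_\omega=p_\omega m,W_\omega)$, countably many input channels $u^k_\omega\in L^2(m)$, and a target $t_\omega\in L^2(m)$. The densities $p_\omega$ are uniformly bounded, and $p_\omega,W_\omega,u_\omega^k,t_\omega$ depend continuously on $\omega$ in $L^2$ norm.*

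*The family is approximable if, for every $\varepsilon>0$, there is one cGNN $\Psi$ whose outputs satisfy*
$$\sup_{\omega\in\Omega}\|\Psi_\omega-t_\omega\|_{L^2(P_\omega)}\le\varepsilon .$$

The problem of [3] is the case of a fixed model, with $\Omega=\mathcal K\subset\mathcal H$ compact, input $f$, and target $\mathcal Tf$.

The kernel $W_\omega(x,y)p_\omega(y)$ depends continuously on $\omega$ in Hilbert-Schmidt norm. By induction, $\omega\mapsto\Psi_\omega\in L^2(m)$ is continuous for every expression. Hence so are the pooled value $\int\Psi_\omega\,dP_\omega$ and the error $\|\Psi_\omega-t_\omega\|_{L^2(P_\omega)}$. The $r_k$ are admissible channels, because the factors in the integral (2), densities included, are uniformly bounded and $L^2$-continuous in $\omega$.

## III. EQUITABLE COUPLINGS

### A. Couplings that message passing cannot see

A *coupling* of two models is a pair of random variables $X\sim P$, $X'\sim P'$. It defines an operator $K:L^2(P')\to L^2(P)$ by $Kv'(X)=\mathbb E[v'(X')\mid X]$. We say that it *preserves* a pair $(v,v')$ if $v(X)=v'(X')$ almost surely.

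**Definition 2.** *A coupling is equitable if $K\mathcal S'=\mathcal SK$.*

In the language of [11], $K$ is a fractional isomorphism. Every isomorphism $\gamma$ gives an equitable coupling $(X,\gamma X)$.

**Lemma 1.** *An equitable coupling that preserves the input channels preserves every expression.*

*Proof.* We have
$$\mathbb E|v(X)-v'(X')|^2=\langle v,v-Kv'\rangle+\langle v',v'-K^*v\rangle. \tag{3}$$
So $(v,v')$ is preserved if and only if $Kv'=v$ and $K^*v=v'$. Since $K\mathcal S'=\mathcal SK$ and $K^*\mathcal S=\mathcal S'K^*$, these identities pass from $(v,v')$ to $(\mathcal Sv,\mathcal S'v')$. Linear combinations, $\rho$ and integration clearly map preserved pairs to preserved pairs. ∎

### B. What continuous networks approximate

Equitable couplings are the only obstruction to approximation. No spectral assumption is needed here.

**Theorem 1.** *A compact family of tasks is approximable if and only if, for all $\omega,\omega'\in\Omega$, every equitable coupling of the two models that preserves the input channels also preserves $(t_\omega,t_{\omega'})$.*

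*Proof.* Suppose that $\Psi$ has error at most $\varepsilon$. For any such coupling, Lemma 1 gives $\|t_\omega(X)-t_{\omega'}(X')\|_{L^2}\le2\varepsilon$. This proves necessity.

For sufficiency, let $\mathcal N$ be the countable set of expressions with rational coefficients. Put
$$Z_\omega=(\Psi_\omega)_{\Psi\in\mathcal N}:\mathcal Y\to\mathbf R^{\mathcal N},\qquad q(\omega)=\Big(\int\Psi_\omega\,dP_\omega\Big)_{\Psi\in\mathcal N}.$$
Let $\zeta_\omega$ be the law of $Z_\omega$ under $P_\omega$, and let $z_\Psi$ denote the coordinates of $\mathbf R^{\mathcal N}$.

Continuous functions of finitely many clipped coordinates are dense in $L^2(\zeta_\omega)$, and their integrals determine $\zeta_\omega$. Each is a uniform limit of rational MLPs of clipped coordinates, and such an MLP agrees $\zeta_\omega$-almost everywhere with the coordinate of the composite expression. It follows that $q(\omega)$ determines $\zeta_\omega$, and that the coordinates of bounded expressions are dense in $L^2(\zeta_\omega)$.

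Assume that $q(\omega)=q(\omega')$, possibly with $\omega=\omega'$, and let $\zeta$ be the common law. Draw $z\sim\zeta$. Then draw $X$ and $X'$ independently from the conditional laws of $P_\omega$ given $Z_\omega=z$ and of $P_{\omega'}$ given $Z_{\omega'}=z$. This coupling preserves the inputs. Its operator is $K=VV'^*$, where $Vh=h\circ Z_\omega$ and $V'h=h\circ Z_{\omega'}$ are isometries defined on $L^2(\zeta)$.

For every $\Psi\in\mathcal N$, we have $\mathcal SVz_\Psi=Vz_{\mathcal S\Psi}$ and $\mathcal S'V'z_\Psi=V'z_{\mathcal S\Psi}$. By density, the self-adjoint operator $Q=V^*\mathcal SV$ satisfies $\mathcal SV=VQ$ and $\mathcal S'V'=V'Q$. Hence
$$K\mathcal S'=VQV'^*=\mathcal SK.$$
The coupling is equitable, so $t_\omega(X)=t_{\omega'}(X')$ by hypothesis.

These two variables are equal and conditionally independent given $z$, so they are a function $\tau(z)$. Thus $t_\omega=\tau\circ Z_\omega$ and $t_{\omega'}=\tau\circ Z_{\omega'}$, where $\tau\in L^2(\zeta)$ is determined by $\omega$ alone. Choose a bounded expression $\Psi$ with $\|z_\Psi-\tau\|_{L^2(\zeta)}<\varepsilon$. Its error is less than $\varepsilon$ on the whole fibre $q^{-1}(q(\omega))$.

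The tasks on which $\Psi$ has error at least $\varepsilon$ form a compact set, whose image under $q$ misses $q(\omega)$. So the error is less than $\varepsilon$ whenever $q$ lies in some cylinder neighbourhood of $q(\omega)$.

Finitely many of these cylinders, with expressions $\Psi^1,\dots,\Psi^J$, cover $q(\Omega)$. They involve only a finite subvector $\bar q$ of $q$. Take a subordinate partition of unity $(\beta_j)$ on $\bar q(\Omega)$. By the triangle inequality,
$$\sum_{j\le J}\beta_j(\bar q(\omega))\,\Psi^j_\omega$$
has error less than $\varepsilon$ for every $\omega$. It is a continuous function of finitely many bounded expressions, and so a uniform limit of expressions. ∎

**Remark 1.** Fix a model where $\mathcal S$ is injective with simple spectrum. An equitable self-coupling then has $K\varphi_i=c_i\varphi_i$. Suppose that it preserves $(f,g)$, and that no coefficient $\langle f,\varphi_i\rangle$ vanishes. From $Kg=f$ and $Kf=g$ we get $c_i=\pm1$, and (3) gives $\varphi_i(X')=c_i\varphi_i(X)$. Hence $X'=\gamma(X)$ for an automorphism $\gamma$.

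So, even without encodings, continuous equivariant operators are approximable on compact subsets of the *union* of all orthants. Within one orthant, all $c_i$ equal $1$, which recovers [3, Theorem 1]. The difficulty lies with inputs that have vanishing coefficients, and every path between two orthants contains such an input.

## IV. CONNECTED LATENT SPACES AND THE AMBIGUITY OF SIGN

### A. Regular models

Let $M$ be a smooth manifold of positive dimension, without boundary. Let $P$ be absolutely continuous with compact support $\mathcal X\subset M$, and let $W$ be smooth on $M\times M$. We impose no regularity on the density or on the boundary of $\mathcal X$. The formula $\varphi_i=\lambda_i^{-1}\mathcal S\varphi_i$ extends each eigenfunction smoothly to $M$.

A smooth function is *flat* at a point if its whole Taylor series vanishes there. A distribution with finite support is a finite linear combination of values and derivatives at points.

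**Definition 3** (Regular model). *Such a model is regular if:*

- *(R0) $\mathcal S$ is injective and its eigenvalues are simple;*
- *(R1) $\mathcal X$ is connected;*
- *(R2) no $\varphi_i$ is flat at a point of $\mathcal X$;*
- *(R3) no non-zero distribution with finite support in $\mathcal X$ annihilates all the $\varphi_i$.*

Condition (R0) is the spectral assumption of [3]. We now show that the non-degeneracy conditions (R2) and (R3) are automatic for the usual smooth kernels.

**Lemma 2.** *A smooth function is flat at almost every one of its zeros.*

*Proof.* In a chart, a zero of finite order of $h$ lies in one of the sets $\{\partial^\alpha h=0,\ \nabla\partial^\alpha h\ne0\}$. These are countably many hypersurfaces. ∎

**Proposition 1.** *Let $W$ be either*

1. *a Gaussian kernel $e^{-|x-y|^2/\tau}$ on a connected real-analytic submanifold $M$ of $\mathbf R^D$, such as $\mathbf R^D$ itself or a sphere; or*
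2. *a positive multiple of the heat kernel at time $\tau>0$ of a closed connected smooth Riemannian manifold $M$.*

*Then, for every compactly supported absolutely continuous $P$, the operator $\mathcal S$ is injective and (R2) and (R3) hold. The model is thus regular as soon as its support is connected and its spectrum is simple.*

*Proof.* For a compactly supported distribution $u$ on $M$, put $Wu(x)=\langle u,W(x,\cdot)\rangle$. We claim that if $Wu$ is flat at some point $x_0$, then $u=0$.

In case 1, $Wu$ is analytic, so it vanishes on $M$. Then
$$0=\langle u,Wu\rangle=c\int_{\mathbf R^D}|\hat u(\xi)|^2e^{-\tau|\xi|^2/4}\,d\xi$$
with $c>0$, and $u=0$.

In case 2, we use a harmonic extension, as in [22]. Let $-\Delta\phi_j=\mu_j\phi_j$ be an orthonormal Laplace eigenbasis. The coefficients $\langle u,\phi_j\rangle$ grow at most polynomially, so
$$U(x,t)=\sum_je^{-\tau\mu_j}\cosh(t\sqrt{\mu_j})\,\langle u,\phi_j\rangle\,\phi_j(x)$$
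is smooth and harmonic on $M\times\mathbf R$. It is even in $t$, and $\partial_t^{2k}U(\cdot,0)$ is a multiple of $(-\Delta)^kWu$. Hence $U$ is flat at $(x_0,0)$. By Aronszajn's theorem [23], a harmonic function on a connected smooth Riemannian manifold that is flat at a point vanishes identically. So $U=0$, and $u=0$. This proves the claim.

By Lemma 2, the claim shows that $u=0$ whenever $Wu=0$ holds $P$-almost everywhere. Taking $u=fP$ gives injectivity. The claim with $u=\varphi_iP$ gives (R2). Finally, if $u$ annihilates every $\varphi_i$, then
$$\langle Wu,\varphi_i\rangle_{L^2(P)}=\lambda_i\langle u,\varphi_i\rangle=0\quad\text{for all } i.$$
So $Wu=0$ holds $P$-almost everywhere, which gives (R3). ∎

For instance, in dimension at least two, the heat kernel with the uniform measure is regular for a residual set of metrics, since their spectrum is simple [24].

### B. Rigidity of the signs

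Fix two regular models with the same eigenvalues. They may coincide. Primes refer to the second one.

*1) Finitely many branches:* By (R3), the $\varphi_i'$ separate the points of $\mathcal X'$, and their differentials span the cotangent space at each of these points. By compactness, finitely many of them define a map that is an immersion along $\mathcal X'$. This map separates the pairs of distinct points in a neighbourhood of the diagonal, and finitely many further eigenfunctions separate the remaining compact set of pairs.

So, for some $N_0$, the map $\Phi'=(\varphi_i')_{i\le N_0}$ embeds a neighbourhood of $\mathcal X'$ in $\mathbf R^{N_0}$. A tubular neighbourhood provides a smooth map $R$, from an open set containing $\Phi'(\mathcal X')$ to $M'$, such that $R\circ\Phi'=\mathrm{id}$ on $\mathcal X'$.

Let $\Phi=(\varphi_i)_{i\le N_0}$. For $\eta\in\{\pm1\}^{N_0}$, acting coordinatewise, set
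$$C_\eta=\{x\in\mathcal X:\ \eta\Phi(x)\in\Phi'(\mathcal X')\},\qquad \psi_\eta(x)=R(\eta\Phi(x)).$$
The set $C_\eta$ is compact. The map $\psi_\eta$ is smooth on a neighbourhood of $C_\eta$ in $M$, and it sends $C_\eta$ into $\mathcal X'$.

*2) Admissible signs at a point:* Let $\ell\ge N_0$, and let $s\in\{\pm1\}^\ell$ have *prefix* $\eta=(s_i)_{i\le N_0}$. Define the compact set
$$F_s=\{x\in C_\eta:\ \varphi_i'\circ\psi_\eta-s_i\varphi_i\text{ is flat at }x\text{ for all }i\le\ell\}, \tag{4}$$
and put $J_\ell(x)=\{s\in\{\pm1\}^\ell:\ x\in F_s\}$.

**Lemma 3.** *For all sufficiently large $\ell$, the set $J_\ell(x)\subset\mathbf R^\ell$ is linearly independent for every $x\in\mathcal X$.*

*Proof.* Distinct elements of $J_\ell(x)$ have distinct prefixes. Otherwise, subtracting the two functions in (4) would show that some $\varphi_i$ is flat at $x$, against (R2).

Suppose that the lemma fails for infinitely many $\ell$. For each of them, there are a point $x_\ell$, a set $H$ of prefixes, elements $s^{\ell,\eta}\in J_\ell(x_\ell)$ with prefix $\eta\in H$, and a unit vector $a^\ell\in\mathbf R^H$, such that
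$$\sum_{\eta\in H}a^\ell_\eta\,s^{\ell,\eta}=0.$$
Pass to a diagonal subsequence along which $H$ is fixed, $x_\ell\to x$, $a^\ell\to a\ne0$, and each sign $s_i^{\ell,\eta}$ is eventually equal to some $s_i^\eta$. Flatness of a fixed smooth function is a closed condition. Therefore $x\in C_\eta$ for all $\eta\in H$, and for *every* $i\ge1$,
$$\varphi_i'\circ\psi_\eta-s_i^\eta\varphi_i\ \text{ is flat at }x,\qquad \sum_{\eta\in H}a_\eta s_i^\eta=0. \tag{5}$$

Fix a chart centred at $x$, and write $j(h)\in\mathbf R[[z_1,\dots,z_{\dim M}]]$ for the Taylor series of $h$ at $x$. The maps
$$\chi_\eta(v)=j(v\circ\psi_\eta),\qquad v\in C^\infty(M'),$$
are unital ring homomorphisms. By (5), $\chi_\eta(\varphi_i')=s_i^\eta\,j(\varphi_i)$. Since $j(\varphi_i)\neq0$ and the prefixes differ, the $\chi_\eta$ are pairwise distinct.

Each Taylor coefficient of $\sum_\eta a_\eta\chi_\eta(v)$, as a functional of $v$, is a distribution supported on the finite set $\{\psi_\eta(x):\eta\in H\}\subset\mathcal X'$. By (5), it annihilates every $\varphi_i'$. By (R3), it is zero. Thus
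$$\sum_{\eta\in H}a_\eta\chi_\eta=0 .$$
The ring of formal power series is an integral domain, so it embeds in a field. By the Dedekind-Artin lemma [25, Ch. VI, §4], distinct unital multiplicative maps from a monoid to a field are linearly independent. Hence $a=0$, a contradiction. ∎

*3) From local signs to global symmetries:* Equitability fixes the conditional mean of the sign vector. Lemma 3 then determines its conditional law at each point, and connectedness prevents this law from changing.

**Theorem 2.** *For two regular models with the same eigenvalues, there is an integer $N$ with the following property. Every equitable coupling such that*
$$|\varphi_i(X)|=|\varphi_i'(X')|\quad\text{almost surely, for all } i\le N,$$
*has the form $X'=\gamma(X)$, where $\gamma$ is a random isomorphism that takes finitely many values and is independent of $X$.*

*Proof.* *Choice of $N$.* Call a prefix $\eta$ *good* if $C_\eta=\mathcal X$ and, for every $i\ge1$, the function $\varphi_i'\circ\psi_\eta$ is equal on $\mathcal X$ to one of the two functions $\pm\varphi_i$. For each prefix that satisfies $C_\eta=\mathcal X$ but is not good, pick an index $i$ that witnesses this. Take $N\geq N_0$ larger than these finitely many indices, and large enough for Lemma 3. Then every $s\in\{\pm1\}^N$ with $F_s=\mathcal X$ has a good prefix.

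*The random sign vector.* By (R2) and Lemma 2, almost surely no $\varphi_i(X)$ vanishes. We may thus define
$$\sigma=\big(\varphi_i'(X')/\varphi_i(X)\big)_{i\le N}\in\{\pm1\}^N.$$
The coupling is equitable and $\lambda_i$ is simple, so $K\varphi_i'=c_i\varphi_i$ for some constant $c_i$. With $c=(c_i)_{i\le N}$, this reads
$$\mathbb E[\sigma\mid X]=c. \tag{6}$$

Let $\eta$ be the prefix of $\sigma$. Then $\Phi'(X')=\eta\Phi(X)$, so $X\in C_\eta$ and $X'=\psi_\eta(X)$. Hence $\varphi_i'\circ\psi_\eta-\sigma_i\varphi_i$ vanishes at $X$ for all $i\le N$. Only finitely many smooth functions arise in this way, so Lemma 2 shows that they are almost surely flat at $X$. That is,
$$\sigma\in J_N(X)\quad\text{almost surely.} \tag{7}$$

*Connectedness.* Let $\mathcal V$ be the set of probability measures on $\{\pm1\}^N$ with mean $c$ and linearly independent support. Such a measure is determined by its support, so $\mathcal V$ is finite. For $\nu\in\mathcal V$, define the compact set
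$$G_\nu=\bigcap_{s\in\operatorname{supp}\nu}F_s.$$
These sets are pairwise disjoint. Indeed, if $x\in G_\nu\cap G_{\tilde\nu}$, then $\nu$ and $\tilde\nu$ both express $c$ as a combination of the independent family $J_N(x)$, so $\nu=\tilde\nu$.

Let $\nu_x$ be the conditional law of $\sigma$ given $X=x$. By (6), (7) and Lemma 3, for $P$-almost every $x$ we have $\nu_x\in\mathcal V$ and $x\in G_{\nu_x}$. The union of the $G_\nu$ is closed and has full measure, so it is $\mathcal X$. By (R1), a single $G_\nu$ equals $\mathcal X$ and the others are empty.

Thus $\nu_x=\nu$ almost everywhere, and $\sigma$ is independent of $X$. Moreover, every $s\in\operatorname{supp}\nu$ satisfies $F_s=\mathcal X$, and so has a good prefix.

*The branches are isomorphisms.* Let $s\in\operatorname{supp}\nu$ have prefix $\eta$, and put $\gamma=\psi_\eta|_{\mathcal X}$. By independence, $\nu(s)\,\gamma_\#P\le P'$. So $\gamma_\#P=hP'$ for a bounded function $h$. Since $\eta$ is good,
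$$\int\varphi_i'\varphi_k'\,h\,dP'=\int(\varphi_i'\circ\gamma)(\varphi_k'\circ\gamma)\,dP=\delta_{ik}\quad\text{for all } i,k.$$
The $\varphi_i'$ form a basis, so multiplication by $h$ is the identity, and $\gamma$ preserves the measure.

The map $\gamma$ is injective, because the functions $\varphi_i=\pm\varphi_i'\circ\gamma$ separate the points of $\mathcal X$. Its image is compact and has full measure, so $\gamma$ is a homeomorphism onto $\mathcal X'$. Finally, the $L^2$ expansions $W=\sum_i\lambda_i\varphi_i\otimes\varphi_i$ and $W'=\sum_i\lambda_i\varphi_i'\otimes\varphi_i'$ show that $\gamma$ preserves the kernel. ∎

### C. Universal approximation

*1) A fixed model:* Suppose that $\lambda_i$ is the $k$-th largest positive eigenvalue of $\mathcal S$. Let $\hat\varphi_i$ be an eigenvector of $S$ for its $k$-th largest eigenvalue, with $\|\hat\varphi_i\|_n=1$. For negative eigenvalues, count from the bottom instead. The next lemma is close to the convergence results of [7].

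**Lemma 4.** *Under (R0), for every expression $\Psi$ and every $f\in\mathcal H$,*
$$\big\|\Psi(S;\iota_Xf,|\hat\varphi_1|,\dots,|\hat\varphi_N|)-\iota_X\Psi(\mathcal S;f,|\varphi_1|,\dots,|\varphi_N|)\big\|_n\to0$$
*in probability.*

*Proof.* Let $v\in\mathcal H$. Given $X_j$, the variables $a_{jk}v(X_k)$ for $k\ne j$ are independent, with mean $\mathcal Sv(X_j)$ and second moment at most $\|v\|^2$. Hence
$$\mathbb E\|S\iota_Xv-\iota_X\mathcal Sv\|_n^2\le\|v\|^2/n. \tag{8}$$
The same bound holds for pooling. The maps $S$, $\rho$ and pooling are $1$-Lipschitz for $\|\cdot\|_n$. By induction on $\Psi$, it therefore suffices to treat the encodings.

The $k$-th largest eigenvalue of $S$ converges in probability to the $k$-th largest positive eigenvalue of $\mathcal S$, or to $0$ if there is none. The same holds from the bottom [26, Sec. 11.6]. As $\lambda_i$ is simple, with probability tending to one all eigenvalues of $S$ other than that of $\hat\varphi_i$ stay a fixed distance away from $\lambda_i$.

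By (8), $\|(S-\lambda_i)\iota_X\varphi_i\|_n\to0$. So the component of $\iota_X\varphi_i$ orthogonal to $\hat\varphi_i$ tends to zero. Since $\|\iota_X\varphi_i\|_n\to1$, we get $\min_\pm\|\hat\varphi_i\pm\iota_X\varphi_i\|_n\to0$, and the absolute values converge. ∎

We can now state the main result.

**Theorem 3.** *For every regular model, there is an integer $N$ such that the following are equivalent for a continuous operator $\mathcal T:\mathcal H\to\mathcal H$.*

1. *$\mathcal T$ is equivariant.*
2. *For every compact $\mathcal K\subset\mathcal H$ and every $\varepsilon>0$, some cGNN satisfies*
$$\sup_{f\in\mathcal K}\|\Psi(\mathcal S;f,|\varphi_1|,\dots,|\varphi_N|)-\mathcal Tf\|\le\varepsilon.$$
3. *For all such $\mathcal K$ and $\varepsilon$, there is a GNN, with parameters independent of $n$, whose output $\hat t_n=\Psi(S;\iota_Xf,|\hat\varphi_1|,\dots,|\hat\varphi_N|)$ satisfies*
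$$\mathbb P\big(\|\hat t_n-\iota_X\mathcal Tf\|_n>\varepsilon\big)\to0\quad\text{for every }f\in\mathcal K. \tag{9}$$
4. *For all such $\mathcal K$ and $\varepsilon$, some sequence of measurable functions $\hat t_n$ of $(A,\iota_Xf)$ satisfies (9).*

*In particular, if the model has no non-trivial automorphism, these cGNNs approximate every continuous operator on every compact set.*

*Proof.* Take $N$ from Theorem 2, applied to two copies of the model.

(1 ⇒ 2). We apply Theorem 1 with $\Omega=\mathcal K$. Consider an equitable coupling that preserves the encodings and a pair $(f,g)$ of inputs. By Theorem 2, $X'=\gamma(X)$ for a random automorphism $\gamma$ independent of $X$. Hence $f=g\circ\gamma$ for each value of $\gamma$ of positive probability. Equivariance gives $\mathcal Tf=(\mathcal Tg)\circ\gamma$ for each of these values, so $\mathcal Tf(X)=\mathcal Tg(X')$.

(2 ⇒ 3). Apply statement 2 with $\varepsilon/2$, then Lemma 4 and the law of large numbers.

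(3 ⇒ 4). This is immediate.

(4 ⇒ 1). Let $\gamma$ be an automorphism, and take $\mathcal K=\{f,f\circ\gamma\}$. Put $Y_j=\gamma(X_j)$. Then $(Y,A)$ has the same law as $(X,A)$, and $\iota_Yf=\iota_X(f\circ\gamma)$. With probability tending to one, the single vector $\hat t_n(A,\iota_Yf)$ is therefore within $\varepsilon$ of both $\iota_X((\mathcal Tf)\circ\gamma)$ and $\iota_X\mathcal T(f\circ\gamma)$. The law of large numbers gives
$$\|(\mathcal Tf)\circ\gamma-\mathcal T(f\circ\gamma)\|\le2\varepsilon,$$
and $\varepsilon$ is arbitrary. ∎

*2) An unknown model:* Closed-walk encodings need no eigendecomposition, and they can be compared across models.

**Lemma 5.** *If a coupling of two regular models preserves $r_k$ for all $k\ge3$, then the models have the same eigenvalues, and $|\varphi_i(X)|=|\varphi_i'(X')|$ almost surely for all $i$.*

*Proof.* The signed measure $\sum_i\lambda_i^3\varphi_i(X)^2\delta_{\lambda_i}$ on $[-1,1]$ is finite, because
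$$\sum_i\lambda_i^2\varphi_i(X)^2=\|W(X,\cdot)\|^2\le1.$$
By (2), its moments are $r_3(X),r_4(X),\dots$. It therefore equals its primed counterpart. Almost surely no $\varphi_i(X)$ or $\varphi_i'(X')$ vanishes, so comparing atoms proves both claims. ∎

**Theorem 4.** *Consider a compact family of tasks whose models, restricted to their supports, are regular, and whose input channels are a signal $f_\omega$ and the encodings $(r_k)_{k\ge3}$. The family is approximable if and only if*
$$f_\omega=f_{\omega'}\circ\gamma\ \Longrightarrow\ t_\omega=t_{\omega'}\circ\gamma$$
*for all $\omega,\omega'$ and every isomorphism $\gamma$ from the first model to the second.*

*Proof.* An isomorphism gives an equitable coupling that preserves every $r_k$, so the condition is necessary by Theorem 1. Conversely, by Lemma 5 and Theorem 2, an equitable coupling that preserves the inputs has the form $X'=\gamma(X)$, with $\gamma$ a random isomorphism independent of $X$. Each value of $\gamma$ of positive probability satisfies $f_\omega=f_{\omega'}\circ\gamma$, and hence $t_\omega=t_{\omega'}\circ\gamma$. Theorem 1 concludes. ∎

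Taking two tasks with zero signal and constant targets $0$ and $1$ shows that these networks distinguish any two non-isomorphic regular models.

For a fixed model, the encodings can even be merged into one scalar feature, a version of subgraph centrality [27].

**Corollary 1.** *Fix a regular model, and let $e_\beta=\sum_{k\ge3}\beta^kr_k/k!$. For all but countably many $\beta\in\mathbf R$, the cGNNs $f\mapsto\Psi(\mathcal S;f,e_\beta)$ approximate every continuous equivariant operator on every compact set.*

*Proof.* Each function $\beta\mapsto\langle e_\beta,\varphi_i\rangle$ is entire. Exclude the countably many zeros of those that do not vanish identically.

Consider an equitable self-coupling that preserves $e_\beta$, and write $K\varphi_i=c_i\varphi_i$. From $Ke_\beta=e_\beta$ we get $c_i=1$ whenever $\langle r_k,\varphi_i\rangle\ne0$ for some $k$. So $Kr_k=K^*r_k=r_k$ for all $k$, and the coupling preserves every $r_k$ by (3). Lemma 5 and Theorem 2 now apply, and we conclude as in Theorem 3. ∎

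### D. Necessity of the hypotheses

**Proposition 2.** *For each of (R1), (R2) and (R3), there is a smooth model that satisfies the other three conditions of Definition 3, and on which some continuous equivariant operator is not approximable, even with all the encodings $|\varphi_i|$.*

*Proof.* Take an orthonormal basis of $L^2(P)$ consisting of smooth functions with bounded derivatives, with $\varphi_1=1$. If $\lambda_i>0$ decreases strictly and fast enough, then
$$W=\tfrac12+\sum_{i\ge2}\lambda_i\,\varphi_i\otimes\varphi_i$$
is a smooth kernel with values in $[0,1]$ that satisfies (R0).

Suppose that $\mathcal A$ is a $\sigma$-algebra such that every $|\varphi_i|$ is $\mathcal A$-measurable, and every $\varphi_i$ either lies in $L^2(\mathcal A)$ or is orthogonal to it. Then $\mathcal S$ preserves $L^2(\mathcal A)$, so all outputs on the input $f=0$ lie in $L^2(\mathcal A)$. It suffices to find an automorphism-invariant function $t\notin L^2(\mathcal A)$, and to take the constant operator $\mathcal Tf=t$.

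In each example below, $P$ is uniform. We write $h_0=\mathbf 1,h_1,\dots,h_{11}\in\{\pm1\}^{12}$ for the orthogonal columns of a Hadamard matrix of order $12$.

*Without (R1).* Let $\mathcal X=\{1,\dots,12\}\times\mathbb S^1$. Use the products of the $h_k$ with the real Fourier basis, and let $\mathcal A$ be generated by the second coordinate. Conditions (R2) and (R3) hold.

Automorphisms act by signs on the $h_k$, which separate the twelve components. So they permute the components through a $2$-group, which cannot be transitive on twelve elements. Take for $t$ the indicator of one orbit of components.

*Without (R3).* In $M=(-2,2)^{11}$, let $\mathcal X$ be the union of the twelve cubes
$$\{x:\ h_k(a)\,x_k\in[0,1]\text{ for }1\le k\le11\},\qquad a=1,\dots,12.$$
They share the origin, so (R1) holds. Put $x_0=1$. For each $0\le k\le11$, orthonormalize the polynomials $x_k\,Q(x_1^2,\dots,x_{11}^2)$, starting with $Q=1$. The twelve families are mutually orthogonal and together form a basis. Condition (R2) holds because they consist of non-zero polynomials.

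Let $\mathcal A$ be generated by $|x_1|,\dots,|x_{11}|$. Automorphisms act by signs on the $x_k$, so they permute the cubes through a $2$-group. Take for $t$ the indicator of one orbit of cubes.

*Without (R2).* On $\mathbb S^1$, let $\Gamma$ be the group of the four maps $x\mapsto\pm x$ and $x\mapsto\pi\pm x$. Let $\mathcal A$ consist of the $\Gamma$-invariant sets. Choose smooth functions $u,v$ of norm one with disjoint supports, such that $u$ transforms under $\Gamma$ like $\cos x$ and is orthogonal to it, and $v$ transforms like $\sin x$ and is orthogonal to it.

Orthonormalize the sequences $(\cos x,u,\cos3x,\cos5x,\dots)$ and $(\sin x,v,\sin3x,\sin5x,\dots)$. Add the Fourier modes of even frequency, and replace $u,v$ by $(u\pm v)/\sqrt2$. The span contains all trigonometric polynomials, so (R3) holds. All absolute values are $\Gamma$-invariant, since $|u\pm v|=|u|+|v|$.

An automorphism acts by signs on $\cos x$ and $\sin x$, so it belongs to $\Gamma$. It also acts by a sign on $u+v$, so these two signs agree. Thus $t=\sin2x$ is invariant, although it is orthogonal to $L^2(\mathcal A)$. ∎

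**Remark 2** (Simplicity is needed). Take the heat kernel on $(\mathbf R/2\pi\mathbf Z)^2$ with the uniform measure. Every automorphism-invariant encoding is constant. Since $5^2=3^2+4^2$, induction shows that a cGNN maps $f=\cos5x_1$ and $g=\cos(3x_1+4x_2)$ to $F(5x_1)$ and $F(3x_1+4x_2)$, with the same function $F$.

Let $\mathcal T$ be the orthogonal projection onto the frequencies $|k_1|+|k_2|\le5$. Its range is spanned by the products of at most five elements of the first non-constant eigenspace, so $\mathcal T$ is equivariant. But $\mathcal Tf=f$ and $\mathcal Tg=0$, and $F$ cannot be close to both $\cos$ and $0$.

**Remark 3** (Encodings are needed). Consider a regular model of constant degree, such as a heat kernel with the uniform measure and simple spectrum. Without encodings, the layers (1) map constant signals to constant signals. So do attention-weighted averages, the other remedy suggested in [3]. Neither can approximate the equivariant operator $f\mapsto\varphi_2^2$ at $f=0$.

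## V. CONCLUSION AND DISCUSSION

We have characterized the operators that cGNNs approximate, and shown that on regular models sign-invariant encodings remove the orthant assumption of [3]. The only remaining restriction is equivariance, which every estimator that observes the graph must also obey. For Gaussian and heat kernels, this holds for every latent density with connected support and simple spectrum.

Several questions remain. The integer $N$ comes from a compactness argument, and we give no bound on it or on the size of the networks. A geometric bound on $N$ would indicate how many eigenvectors are worth computing. Our proof also relies on Taylor series, so it does not cover discontinuous kernels such as that of the hard-threshold geometric graph. Theorem 1 still applies there, and reduces universality to a classification of equitable couplings. Finally, Remark 2 shows that repeated eigenvalues can defeat every invariant encoding of individual nodes, so they call for a different kind of information.
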